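\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks[4]

\begin{document}

\title{On Eigenvalue Assignment and Stabilization of Complex-Valued Linear Systems by Normal Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which complex-valued linear systems can be stabilized by a normal controller, namely, a linear time-invariant dynamic controller that never uses the conjugate of a signal. Firstly, for every system of order $n$ whose transfer function has a nonzero conjugate part, it is shown that a normal controller of order $2n-1$ assigns any real monic polynomial of the closed-loop degree that contains the fixed modes and has prescribed signs at no more than $2n-1$ real points. The non-strict form of these conditions is necessary. This gives a necessary and sufficient stabilizability test for all systems, in both discrete and continuous time. In discrete time the order $2n-1$ cannot be reduced, even for stabilization. It is then shown that static normal state feedback assigns all eigenvalues of almost every system with at least two inputs. Finally, for almost every discrete-time system with more states than inputs, a dynamic normal state feedback reproduces the linear quadratic optimal feedback exactly after finitely many steps.
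\end{abstract}

\section{Introduction}

In a complex-valued linear system the state, the input and their conjugates all enter the dynamics. Zhou \cite{zhou1,zhou2,zhou3} developed a theory of such systems by means of bimatrices, which covers stabilization, pole assignment and linear quadratic regulation (LQR). The controllers in this theory are full state feedbacks $u=K_1x+K_2^{\#}x^{\#}$. The controllers used in complex-domain design for electric machines and converters \cite{bodson} are instead normal, that is, linear over $\C$. They commute with rotations of the phase and so need no phase reference. Their theory assumes that the plant has the same symmetry.

It is observed in \cite{zhou2,zhou3} that the conjugate term of the feedback is needed in general, with discrete-time antilinear systems as an exception. For these systems even the optimal feedback is normal \cite{wu,zhou3}, whereas no continuous-time antilinear system is stabilized by $u=K_1x$ \cite{zhou1}. This raises the question of exactly when the conjugate can be dispensed with. To the best of our knowledge, no criterion is available. After the state is stacked with its conjugate, a normal controller becomes a two-channel decentralized controller. However, the fixed mode theory \cite{ac,cm,wd} gives only necessary conditions, since the second channel must be the conjugate of the first. For the same reason, the Diophantine equation of pole assignment is quadratic rather than linear. The results on symmetric gains in \cite{hrw} concern generic plants that share the symmetry of the gain, and do not apply either.

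In this paper we answer the question for dynamic output feedback, with no genericity assumption. Besides the fixed modes there is exactly one obstruction to stabilization, a sign condition on the real axis. When the transfer function has a nonzero conjugate part, we describe the set of assignable characteristic polynomials up to its boundary, for every controller order $q\geq 2n-1$. We prove that this order is the best possible in discrete time. The main step is to solve the quadratic Diophantine equation with a sharp degree bound. We then give three applications to state feedback. A stabilizable continuous-time antilinear system can be stabilized by a normal controller if and only if $n$ is even. The static feedback $u=K_1x$ assigns all eigenvalues of almost every system with at least two inputs. Lastly, for almost every discrete-time system with more states than inputs, the optimal regulator of \cite{zhou3} can be realized without conjugation after a finite transient.

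\textbf{Notation}: The symbols $A^{\#}$, $A^{\rT}$ and $A^{\rH}$ stand for the conjugate, transpose and conjugate transpose of $A$, and $\jj^2=-1$. The bimatrix $\{A_1,A_2\}$ is the map $x\mapsto A_1x+A_2^{\#}x^{\#}$; every real-linear map between complex coordinate spaces has this form. On rational functions of $z$, conjugation acts on the coefficients only, and we write $\re p=(p+p^{\#})/2$ and $|p|^2=pp^{\#}$. The unstable region $\Omega$ is $\{|z|\geq1\}$ in discrete time and the closed right half plane in continuous time. ``Almost every'' refers to Lebesgue measure.

\section{Normal Feedback Control of Complex-Valued Linear Systems}

\subsection{A Brief Description of the System and the Controller}

Consider the complex-valued linear system
\begin{equation}
x^{+}=\{A_1,A_2\}x+\{B_1,B_2\}u,\qquad y=\{C_1,C_2\}x, \label{sys}
\end{equation}
where $x\in\C^n$, $u\in\C^m$, $y\in\C^p$, and $x^+$ means $x(k+1)$ or $\dot x$. Unless otherwise stated, the results hold in both cases. A \emph{normal controller} of order $q$ is
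\begin{equation}
w^{+}=A_cw+B_cy,\qquad u=C_cw+D_cy,\qquad w\in\C^q, \label{ctrl}
\end{equation}
with constant complex coefficients. Put $T(z)=D_c+C_c(zI-A_c)^{-1}B_c$ and $d(z)=\det(zI-A_c)$.

Stacking every signal with its conjugate gives the complex-lifting system \cite{zhou1}, whose coefficients are
\[
\cA=\begin{bmatrix}A_1&A_2^{\#}\\A_2&A_1^{\#}\end{bmatrix},\quad
\cB=\begin{bmatrix}\cB_1&\cB_2\end{bmatrix}=\begin{bmatrix}B_1&B_2^{\#}\\B_2&B_1^{\#}\end{bmatrix},\quad
\cC=\begin{bmatrix}\cC_1\\\cC_2\end{bmatrix}=\begin{bmatrix}C_1&C_2^{\#}\\C_2&C_1^{\#}\end{bmatrix}.
\]
It is similar to the real system obtained by separating real and imaginary parts. Eigenvalues and characteristic polynomials always refer to this representation. For $K\in\C^{m\times p}$ let $\cA_K=\cA+\cB_1K\cC_1+\cB_2K^{\#}\cC_2$ and
\[
\cC(zI-\cA_K)^{-1}\cB=\begin{bmatrix}G_{1,K}&G_{2,K}^{\#}\\G_{2,K}&G_{1,K}^{\#}\end{bmatrix}.
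\]
We write $G_i=G_{i,0}$ and call $G_2$ the conjugate part of the transfer function. Define
\[
\chi(z,K,K')=\det(zI-\cA-\cB_1K\cC_1-\cB_2K'\cC_2),\qquad \chi(z,K)=\chi(z,K,K^{\#}).
\]
By a Schur complement, the characteristic polynomial of the closed-loop system (\ref{sys})--(\ref{ctrl}) is
\begin{equation}
\chi_{\mathrm{cl}}(z)=d(z)d^{\#}(z)\,\chi\bigl(z,T(z),T^{\#}(z)\bigr). \label{cl}
\end{equation}
It is real and monic, and has degree $2n+2q$.

\subsection{Problem Formulation and Solution}

The problem is to decide which polynomials $\chi_{\mathrm{cl}}$ can be assigned and, in particular, whether one of them has no root in $\Omega$.

Let $\phi$ be the monic greatest common divisor of the real polynomials $\chi(z,K)$, $K\in\C^{m\times p}$. Its roots are the \emph{fixed modes}. A polynomial in $(K,K')$ that vanishes whenever $K'=K^{\#}$ is zero. Hence
\[
\chi(z,K,K')=\phi(z)f(z,K,K'),
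\]
where the polynomial $f$ is monic in $z$ of degree
\[
N=2n-\deg\phi\leq 2n .
\]
Write $f(z,K)=f(z,K,K^{\#})$. For no $\lambda\in\C$ does $f(\lambda,K)$ vanish for all $K$.

\begin{definition}
A real number $\lambda$ is a definite point of system (\ref{sys}) if the real function $K\mapsto f(\lambda,K)$ does not take both signs. The sign of its nonzero values is then denoted by $\sigma(\lambda)$.
\end{definition}

\begin{theorem}\label{th1}
Assume that $G_2\not\equiv0$. Then $N\geq1$, there are at most $N-1$ definite points, and the following statements hold.
\begin{enumerate}
\item Every normal controller gives $\chi_{\mathrm{cl}}=\phi\psi$, where $\psi$ is a real monic polynomial with $\sigma(\lambda)\psi(\lambda)\geq0$ at all definite points.
\item Let $q\geq N-1$, and let $\psi$ be any real monic polynomial of degree $N+2q$ with $\sigma(\lambda)\psi(\lambda)>0$ at all definite points. Then some normal controller of order $q$ gives $\chi_{\mathrm{cl}}=\phi\psi$.
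\end{enumerate}
\end{theorem}

Thus, although $\chi_{\mathrm{cl}}$ depends nonlinearly on the controller, the assignable factors $\psi$ fill an open polyhedron and lie in its closure. The next result needs no assumption on $G_2$. Let
\[
S(\lambda)=\begin{bmatrix}\lambda I-\cA&\cB_1\\\cC_2&0\end{bmatrix}.
\]

\begin{theorem}\label{th2}
For system (\ref{sys}) the following four statements are equivalent.
\begin{enumerate}
\item There is a stabilizing normal controller.
\item There is a stabilizing normal controller of order at most $2n-1$.
\item For each $\lambda\in\Omega$ there is a $K$ with $\chi(\lambda,K)\neq0$, and for each real $\lambda\in\Omega$ there is a $K$ with $\chi(\lambda,K)>0$.
\item The pair $(\cA,\cB)$ is stabilizable, $(\cC,\cA)$ is detectable, and $\rank S(\lambda)\geq2n$ for all $\lambda\in\Omega$. Moreover, at each real $\lambda\in\Omega$ with $\rank S(\lambda)=2n$, one (equivalently, every) nonzero value of $\chi(\lambda,K)$ is positive.
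\end{enumerate}
\end{theorem}

\begin{theorem}\label{th3}
For every $n\geq1$ there is a discrete-time system (\ref{sys}) with $m=p=1$ that is stabilized by a normal controller of order $2n-1$ and by none of lower order.
\end{theorem}

\begin{remark}
If $G_2\not\equiv0$, then $\rank S(\lambda)>2n$ except at finitely many points, so Item 4 of Theorem \ref{th2} is a finite test. At a real $\lambda\in\Omega$ that is not an eigenvalue of $\cA$ it reads as follows: if $G_2(\lambda)=0$, then $\cA$ has an even number of real eigenvalues larger than $\lambda$. This resembles the parity interlacing property for stabilization by a stable controller \cite{ybl}. In that problem, however, the controller order cannot be bounded in terms of the plant order \cite{ss}. Here the worst-case order is $2n-1$, compared with $n$ for an observer based controller that uses conjugates.
\end{remark}

\section{A Quadratic Diophantine Equation Based Approach}

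\subsection{Reduction to a Single Complex Loop}

As in \cite{bp,cm}, we apply a static gain and leave one scalar loop open. Fix $K$, $\xi\in\C^m$ and $\eta\in\C^p$, and put $g_1=\eta^{\rT}G_{1,K}\xi$ and $g_2=\eta^{\rH}G_{2,K}\xi$. Then
\begin{align}
f(z,K+\kappa\xi\eta^{\rT},K^{\#}+\kappa'\xi^{\#}\eta^{\rH})
&=f(z,K)\det\begin{bmatrix}1-g_1\kappa&-g_2^{\#}\kappa'\\-g_2\kappa&1-g_1^{\#}\kappa'\end{bmatrix}\nonumber\\
&=a+b\kappa+b^{\#}\kappa'+c\kappa\kappa'. \label{line}
\end{align}
Here $a=f(z,K)$, $b$ and $c$ are polynomials in $z$, $a$ and $c$ are real, and $b$ and $c$ have degree less than $N$. Comparing coefficients gives
\begin{equation}
H=\begin{bmatrix}a&b\\b^{\#}&c\end{bmatrix},\qquad \Delta=-\det H=a^2|g_2|^2. \label{H}
\end{equation}
Thus $\Delta\geq0$ on $\R$. For real $\lambda$, the function $\kappa\mapsto f(\lambda,K+\kappa\xi\eta^{\rT})$ takes both signs if and only if $\Delta(\lambda)>0$.

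\begin{lemma}\label{lm1}
\begin{enumerate}
\item A number $\lambda$ is a fixed mode if and only if one of the matrices $[\lambda I-\cA,\ \cB]$, $[\lambda I-\cA^{\rT},\ \cC^{\rT}]$, $S(\lambda)$ and $S(\lambda^{\#})$ has rank less than $2n$.
\item Let $\lambda$ be real and $\chi(\lambda,K)\neq0$. Then $\lambda$ is definite if and only if $G_{2,K}(\lambda)=0$, and if and only if $\rank S(\lambda)=2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the theorem of Anderson and Clements \cite{ac}, $\chi(\lambda,K,K')=0$ for all independent $K,K'$ if and only if
\[
\rank\begin{bmatrix}\lambda I-\cA&\cB_{\mathcal I}\\\cC_{\{1,2\}\setminus\mathcal I}&0\end{bmatrix}<2n
\]
for some $\mathcal I\subseteq\{1,2\}$, where the subscripts select blocks. The matrix for $\mathcal I=\{2\}$ is the conjugate of $S(\lambda^{\#})$ up to permutations. This proves Item 1.

Block row and column operations replace $\cA$ by $\cA_K$ in $S(\lambda)$, so $\rank S(\lambda)=2n+\rank G_{2,K}(\lambda)$. If $G_{2,K}(\lambda)=0$, then
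\[
\chi(\lambda,K+K_0)=\chi(\lambda,K)\,|\det(I-G_{1,K}(\lambda)K_0)|^2
\]
for all $K_0$, and $\lambda$ is definite. Otherwise $\Delta(\lambda)>0$ for suitable $\xi,\eta$, and $\lambda$ is not definite.
\end{proof}

\begin{lemma}\label{lm2}
There exist $K,\xi,\eta$ such that $H(\lambda)\neq0$ for all $\lambda\in\C$ and the real zeros of $\Delta$ are exactly the definite points.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $(z,K,K')$ at which $f$ and its partial derivatives with respect to all entries of $K$ and $K'$ vanish. An irreducible factor $\pi$ of $f$ involves some entry $\kappa$, since $f$ has no nonconstant factor in $\C[z]$. As $f$ has degree one in $\kappa$, the polynomial $\partial f/\partial\kappa$ is nonzero and free of $\kappa$, and so is not divisible by $\pi$. Hence $\Sigma$ has codimension at least two, and its projection to the $(K,K')$ space lies in a proper algebraic subset. For almost every $K$, therefore, some partial derivative is nonzero at each root of $a$. Since
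\[
b=\sum_{i,l}\frac{\partial f}{\partial K_{il}}\xi_i\eta_l,\qquad b^{\#}=\sum_{i,l}\frac{\partial f}{\partial K'_{il}}\xi_i^{\#}\eta_l^{\#},
\]
the polynomials $a,b,b^{\#}$ have no common root for almost every $(K,\xi,\eta)$. This gives the first property.

Definite points are always zeros of $\Delta$. We show that, for almost every $(K,\xi,\eta)$, $\Delta$ vanishes at no other real point $\lambda$. There are three cases.

If $a(\lambda)=0$, then $\Delta(\lambda)=|b(\lambda)|^2>0$ by the preceding paragraph.

If $\phi(\lambda)a(\lambda)\neq0$, then $G_{2,K}(\lambda)\neq0$ by Lemma \ref{lm1}. The equation $\eta^{\rH}G_{2,K}(\lambda)\xi=0$ then defines a set of real codimension two in the $(\xi,\eta)$ space. For fixed $K$ these sets form a semialgebraic family with one real parameter $\lambda$, so their union has measure zero.

There remain the finitely many real roots $\lambda$ of $\phi$ that are not definite. It suffices to show that $\Delta(\lambda)$ is a nonzero polynomial in the real and imaginary parts of $(K,\xi,\eta)$. Choose $K_\pm$ with $f(\lambda,K_-)<0<f(\lambda,K_+)$, and pass from $K_-$ to $K_+$ by changing one entry at a time. After a small perturbation of $K_\pm$, the value of $f$ is nonzero at every intermediate matrix. Some step changes the sign, and for the corresponding line we have $\Delta(\lambda)>0$.
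\end{proof}

For $T=K+\xi\eta^{\rT}\nu/d$, with $d$ monic of degree $q$ and $\deg\nu\leq q$, a companion realization has order $q$. By (\ref{cl}) and (\ref{line}) it gives
\begin{equation}
\chi_{\mathrm{cl}}=\phi\cdot v^{\rH}Hv,\qquad v=[d,\ \nu]^{\rT}. \label{quad}
\end{equation}

\subsection{Solution to the Quadratic Equation}

The following lemma is a second-order form of linearization at a dependent compensator \cite{rsw,wang}. Its hypothesis is of the type known as 2-regularity \cite{avakov}.

\begin{lemma}\label{lm3}
Let $\Phi:V\to V'$ be a homogeneous polynomial map of positive degree between finite-dimensional real spaces. Suppose that
\[
\Phi(e+v)=\Lambda v+\Phi_2(v)+O(\|v\|^3),
\]
where $\Lambda$ is linear and $\Phi_2$ is quadratic. Suppose also that the map $\ker\Lambda\to V'/\Lambda V$ induced by $\Phi_2$ takes the value $\psi+\Lambda V$ at a point where its derivative is onto. Then $\psi\in\Phi(V)$.
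\end{lemma}

\begin{proof}
The map $\epsilon^{-2}\Phi(e+\epsilon v_0+\epsilon^2v_1)$ is polynomial in $(\epsilon,v_0,v_1)\in\R\times\ker\Lambda\times V$. At $\epsilon=0$ it equals $\Phi_2(v_0)+\Lambda v_1$, which takes the value $\psi$ at a point where its derivative is onto. By the implicit function theorem, $\epsilon^2\psi\in\Phi(V)$ for small $\epsilon\neq0$. Homogeneity completes the proof.
\end{proof}

Let $\cP_i$ and $\cR_i$ be the spaces of complex and real polynomials of degree at most $i$. We regard their elements as binary forms of degree $i$. Thus $\infty$ counts as a real point, the value there is the coefficient of $z^i$, and ``coprime'' excludes a common zero at $\infty$. We use two elementary facts.
\begin{itemize}
\item[(F1)] If $\alpha_1,\alpha_2\in\cP_i$ are coprime and $l\geq\max\{i-1,0\}$, then $\alpha_1\cP_l+\alpha_2\cP_l=\cP_{i+l}$ (Sylvester). The same holds over $\R$. In particular, if $\alpha\in\cP_i$ is coprime to $\alpha^{\#}$, then $s\mapsto\re(\alpha s^{\#})$ maps $\cP_l$ onto $\cR_{i+l}$.
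\item[(F2)] Let $\rho$ be a real polynomial of exact degree $\ell\geq1$ with only real roots, and let the real rational function $g$ be finite and positive at these roots. Hermite interpolation of $\sqrt g$ gives $r\in\cR_{\ell-1}$ with $r^2\equiv g\pmod\rho$. It is invertible modulo $\rho$ and depends continuously on $g$ modulo $\rho$.
\end{itemize}

\begin{proposition}\label{pp1}
Let $H=H^{\rH}$ be a $2\times2$ matrix with entries in $\cP_N$, $N\geq1$, that have no common zero. Assume that $\Delta=-\det H\in\cR_{2N}$ is nonzero, is nonnegative on $\R$, and has a zero in $\R\cup\{\infty\}$. Let $q\geq N-1$, and let $\psi\in\cR_{N+2q}$ be such that $\psi(\lambda)H(\lambda)$ is nonzero and positive semi-definite at every such zero $\lambda$. Then
\[
v^{\rH}Hv=\psi
\]
has a solution $v\in\cP_q^2$.
\end{proposition}

\begin{proof}
Name the entries as in (\ref{H}). The statement is invariant under constant congruences of $H$ and under real linear changes of the two homogeneous variables. Since $H$ is nonzero at each zero of $\Delta$, a generic congruence makes $a$ coprime to $\Delta$. After a change of variables, neither $a$ nor $\Delta$ vanishes at $\infty$. Factor
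\[
\Delta=\gamma\gamma^{\#},\qquad\gamma=\rho\gamma_0,
\]
where $\rho$ is real of degree $\ell\geq1$ with only real roots, and all roots of $\gamma_0$ lie strictly on one side of the real axis. Either side may be chosen. For two vectors write $\langle v,e\rangle=v_1e_2-v_2e_1$.

\emph{Step 1: isotropic vectors.} Let $\mathcal E$ be the real space of all $e\in\cP_{N-1}^2$ such that
\begin{equation}
He=\gamma\begin{bmatrix}e_2^{\#}\\-e_1^{\#}\end{bmatrix}. \label{iso}
\end{equation}
For $e\in\mathcal E$ we have $v^{\rH}He=\gamma\langle v,e\rangle^{\#}$, and in particular $e^{\rH}He=0$. The first row of (\ref{iso}) implies the second, since it gives
\[
a(b^{\#}e_1+ce_2)=\gamma b^{\#}e_2^{\#}-\Delta e_2=-\gamma(\gamma e_2^{\#}-be_2)^{\#}=-a\gamma e_1^{\#}.
\]
Modulo $a$, the element $bb^{\#}\equiv\gamma\gamma^{\#}$ is invertible. Hence $e_2\mapsto\gamma e_2^{\#}/b$ is an antilinear involution of $\C[z]/(a)\cong\cP_{N-1}$. Its fixed points span this space over $\C$. Each fixed point yields an element of $\mathcal E$, with $e_1=(\gamma e_2^{\#}-be_2)/a$. Therefore
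\begin{equation}
\text{the second components of the elements of $\mathcal E$ span $\cP_{N-1}$ over $\C$.} \label{span}
\end{equation}

Suppose that $\langle e,e'\rangle\neq0$ for some $e,e'\in\mathcal E$. By (\ref{span}), a generic choice of $e'$ also vanishes at no zero of $e$. Every zero of $e+\theta e'$, $\theta\in\R$, is a zero of $\langle e,e'\rangle$, and each of these finitely many points is a zero for at most one $\theta$. Thus $\mathcal E$ contains a vector with coprime entries.

Suppose instead that all these brackets vanish. Then the elements of $\mathcal E$ are polynomial multiples $te_0$ of one primitive vector $e_0$. By (\ref{span}), $e_0$ is constant and the factors $t$ span $\cP_{N-1}$. By (\ref{iso}), $\gamma$ divides each $tHe_0$, and so it divides $He_0$. Comparing degrees in (\ref{iso}), we find a constant $\omega\neq0$ such that
\begin{equation}
v^{\rH}He_0=\omega\gamma\langle v,e_0\rangle^{\#}\quad\text{for all }v. \label{const}
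\end{equation}

\emph{Step 2: for one of the two choices of $\gamma$, some $e\in\mathcal E$ has coprime entries.} Let $t=(z-z_0)^{q-N+1}$, with $z_0$ on the chosen side of the real axis, and let $\alpha=t\gamma_0$. Then $\alpha$ has degree $q+1-\ell$ and is coprime to $\alpha^{\#}$. We apply Lemma \ref{lm3} to $\Phi(v)=v^{\rH}Hv$, as a map from $\cP_q^2$ to $\cR_{N+2q}$, at the point $te$. Here $\Phi_2=\Phi$ and
\[
\Lambda v=2\rho\re\bigl(\alpha\langle v,e\rangle^{\#}\bigr).
\]
By (F1), $\langle v,e\rangle$ ranges over $\cP_{q+N-1}$. By (F1) again, the image of $\Lambda$ consists of all multiples of $\rho$ in $\cR_{N+2q}$. The quotient space is thus $\R[z]/(\rho)$.

For $r\in\cR_{\ell-1}$ choose $v(r)\in\cP_q^2$, linearly in $r$, with $\langle v(r),e\rangle=\jj\alpha r$. Then $v(r)\in\ker\Lambda$. Take a polynomial vector $e'$, of any degree, with $\langle e',e\rangle=1$, and let $h=e'^{\rH}He'$. In the unimodular basis $(e',e)$ the matrix $H$ is $\diag(h,0)$ modulo $\rho$. Hence $h\psi>0$ at the roots of $\rho$, and
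\[
\Phi(v(r))\equiv h|\alpha|^2r^2\pmod\rho .
\]
By (F2), the right-hand side equals $\psi$ modulo $\rho$ for some $r$. Its derivative with respect to $r$ is multiplication by $2h|\alpha|^2r$, which is invertible modulo $\rho$. Lemma \ref{lm3} gives the required solution.

\emph{Step 3: the remaining case.} Now (\ref{const}) holds both for $\gamma$ and for $\gamma^{\#}$, with two nonzero constant vectors. Both vectors lie in the kernel of the nonzero matrix $H(\lambda)$, where $\lambda$ is a root of $\rho$. They are therefore proportional, and so are $\gamma$ and $\gamma^{\#}$. Thus $\gamma_0$ is constant and $\ell=N$. Take a constant $e'$ with $\langle e',e_0\rangle=1$, and let $h=e'^{\rH}He'\in\cR_N$. For $v=se'+te_0$ with $s,t\in\cP_q$,
\begin{equation}
v^{\rH}Hv=h|s|^2+2\rho\re(\omega\gamma_0ts^{\#}). \label{step3}
\end{equation}
Again $h\psi>0$ at the roots of $\rho$. By (F2) there is a nonzero $r\in\cR_{N-1}\subseteq\cR_q$ with $r^2\equiv\psi/h\pmod\rho$. Choose $r'\in\cR_q$ coprime to $r$ in $\cR_q$. For small real $\theta$, (F2) gives $r_\theta\in\cR_{N-1}$ with
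\[
r_\theta^2\equiv\psi/h-\theta^2r'^2\pmod\rho,\qquad r_\theta\to r\quad(\theta\to0).
\]
For small $\theta\neq0$, the form $s=r_\theta+\jj\theta r'$ is coprime to $s^{\#}$, and $(\psi-h|s|^2)/\rho\in\cR_{2q}$. By (F1) we can choose $t\in\cP_q$ so that (\ref{step3}) equals $\psi$.
\end{proof}

\subsection{Proofs of the Three Theorems}

\begin{proof}[Proof of Theorem \ref{th1}]
Take $H$ from Lemma \ref{lm2}. Since $G_2\not\equiv0$, Lemma \ref{lm1} shows that some real point is not definite. Hence $\Delta\neq0$ and $N\geq1$. The real roots of $\Delta$ have even multiplicity and $\deg\Delta\leq2N-2$, so there are at most $N-1$ definite points.

Item 1 follows from (\ref{cl}) when $d$ vanishes at no fixed mode and at no definite point. The general case follows by perturbing $A_c$ and passing to the limit.

For Item 2, note that $H(\infty)=\diag(1,0)$, so $\infty$ is a zero of $\Delta$, and that $\psi(\infty)=1$. At a definite point, $\sigma(\lambda)H(\lambda)$ is nonzero and positive semi-definite. Thus Proposition \ref{pp1} gives $v=[d,\nu]^{\rT}\in\cP_q^2$ with $v^{\rH}Hv=\psi$. Comparing the coefficients of $z^{N+2q}$ shows that the coefficient of $z^q$ in $d$ has modulus one. We divide $v$ by it and apply (\ref{quad}).
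\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Items 3 and 4 are equivalent by Lemma \ref{lm1}, and Item 2 implies Item 1. Below we use that a real monic polynomial of even degree with no root in $\Omega$ is positive on $\Omega\cap\R$.

Assume Item 1 and fix $\lambda\in\Omega$. A small perturbation of $A_c$ preserves stability and ensures $d(\lambda)d^{\#}(\lambda)\neq0$. By (\ref{cl}), $\lambda$ is not a fixed mode, and $\chi(\lambda,T(\lambda))>0$ if $\lambda$ is real. This is Item 3.

Assume Item 3, so that $\phi$ has no root in $\Omega$. If $G_2\equiv0$, the lifted transfer function is $\diag(G_1,G_1^{\#})$, and $G_1$ has McMillan degree at most $n$. An observer based controller for a minimal complex realization of $G_1$ is normal and has order at most $n$. It stabilizes (\ref{sys}), since the hidden modes are fixed modes.

If $G_2\not\equiv0$, let $q=N-1$. Let $\lambda_1<\dots<\lambda_r$, $r\leq N-1$, be the definite points in the open interval $\R\setminus\Omega$. We choose a monic $\psi$ of degree $3N-2$ with all roots in this interval. For $i=r,\dots,1$, put a simple root just to the right of $\lambda_i$ if this is needed for $\sigma(\lambda_i)\psi(\lambda_i)>0$. Put the other roots to the left of all $\lambda_i$. At a definite point $\lambda\in\Omega$ we have $\phi(\lambda)\psi(\lambda)>0$, and Item 3 gives $\phi(\lambda)\sigma(\lambda)>0$. Hence $\sigma(\lambda)\psi(\lambda)>0$ there as well, and Theorem \ref{th1} gives Item 2.
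\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $\beta=\prod_{i=2}^{2n}(z-i)$ and $a=z\beta+\mu$, where $\mu>4(2n+1)^{6n-4}$. Take a real minimal realization $(A,B,C)$ of $\beta/a$ and identify $\R^{2n}$ with $\C^n$. The system
\[
x^+=Ax+B\re u,\qquad y=Cx\in\R\subset\C,
\]
has the form (\ref{sys}), and $\chi(z,K)=a-\beta\re K$. Since $a=\mu>0$ at the roots of $\beta$, Item 3 of Theorem \ref{th2} holds.

Suppose that a normal controller of order $q\leq2n-2$ is stabilizing. Then $\chi_{\mathrm{cl}}$ has at most $6n-4$ roots, all in the unit disc. By (\ref{cl}),
\[
\mu|d(i)|^2=\chi_{\mathrm{cl}}(i)\leq(2n+1)^{6n-4},\qquad i=2,\dots,2n.
\]
Thus $|d(i)|<1/2$ at these points. But the $q$th difference of $d$ on $2,\dots,q+2$ equals $q!$, so $|d(i)|\geq q!/2^q\geq1/2$ at one of them. This is a contradiction.
\end{proof}

\section{Applications to State Feedback and Optimal Control}

In this section $y=x$. We write
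\[
W(\lambda)=\begin{bmatrix}\lambda I-A_1&B_1\\-A_2&B_2\end{bmatrix},\qquad E=\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}.
\]
In discrete time we also consider, for $Q>0$ and $R>0$, the index function
\[
J=\sum_{k=0}^{\infty}\bigl(x^{\rH}(k)Qx(k)+u^{\rH}(k)Ru(k)\bigr).
\]

\subsection{Dynamic State Feedback and Antilinear Systems}

\begin{corollary}\label{co1}
For $y=x$ the following statements are equivalent.
\begin{enumerate}
\item There is a stabilizing normal controller.
\item The pair $(\cA,\cB)$ is stabilizable and $\rank W(\lambda)\geq n$ on $\Omega$. Moreover, $\det[U,\ EU^{\#}]>0$ whenever $\lambda\in\Omega$ is real, $\rank W(\lambda)=n$, and the columns of $U$ form a basis of the range of $W(\lambda)$.
\end{enumerate}
In discrete time they are also equivalent to the existence of a normal controller that, with $w(0)=0$, makes $J$ finite for every $x(0)$.
\end{corollary}

\begin{proof}
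Here $\rank S(\lambda)=n+\rank W(\lambda)$. For real $\lambda$ we have $\lambda I-\cA_K=[Y,\ EY^{\#}]$, where $Y=W(\lambda)[I,-K^{\rT}]^{\rT}$. If $\rank W(\lambda)=n$, then $Y=UV$ with $V$ square, and $\chi(\lambda,K)=\det[U,\ EU^{\#}]\,|\det V|^2$. The equivalence now follows from Theorem \ref{th2}.

Stability makes $J$ finite. Conversely, suppose that $J$ is finite for every $x(0)$. We may take (\ref{ctrl}) to be minimal. With $\mathcal T=\diag(T,T^{\#})$, both $\Xi=(zI-\cA-\cB\mathcal T)^{-1}$ and $\mathcal T\Xi$ have no pole in $\Omega$. The same then holds for
\[
\Xi\cB\mathcal T=\Xi(zI-\cA)-I,\qquad \mathcal T+\mathcal T\Xi\cB\mathcal T=\mathcal T\Xi(zI-\cA).
\]
These are the four lifted transfer functions from state and measurement disturbances to $x$ and $u$. By the PBH test the lifted closed-loop system is a minimal realization of them, so it is asymptotically stable.
\end{proof}

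\begin{corollary}\label{co2}
The continuous-time antilinear system $\dot x=A_2^{\#}x^{\#}+B_2^{\#}u^{\#}$, with $y=x$, can be stabilized by a normal controller if and only if it is stabilizable and $n$ is even.
\end{corollary}

\begin{proof}
Assume stabilizability, which is necessary. Then $\rank[A_2,B_2]=n$, and $B_2\neq0$ because $\cA$ has zero trace. Hence $\rank W(\lambda)>n$ for $\lambda\neq0$. At $\lambda=0$ the rank is $n$ and we may take $U=[0,\ I_n]^{\rT}$, for which $\det[U,\ EU^{\#}]=(-1)^n$.
\end{proof}

\subsection{Static State Feedback}

With a second input, the controller dynamics are almost never needed.

\begin{theorem}\label{th4}
Let $m\geq2$ and $y=x$. For almost every $(A_1,A_2,B_1,B_2)$, every real monic polynomial of degree $2n$ equals $\chi(z,K)$ for some $K\in\C^{m\times n}$.
\end{theorem}

\begin{proof}
By discarding inputs we may assume $m=2$. The set of systems with the stated property is semialgebraic, so it suffices to prove that it is dense. Identify $\C^n$ with $\R^{2n}$ and $\C^2$ with $\R^4$, and let $(A,B)$ be the resulting real pair.

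A generic pair has controllability indices $0\leq n_1\leq\dots\leq n_4\leq n_1+1$ with sum $2n$. Thus $n_1=\lfloor n/2\rfloor<n$ and $n_3\geq1$. By the Brunovsk\'y form \cite{kailath}, there is a polynomial matrix $M=[X^{\rT},U^{\rT}]^{\rT}$ with columns $M_1,\dots,M_4\in\C[z]^{n+2}$ and the following properties: $zX=AX+BU$; $\deg X_i<n_i$ and $\deg U_i=n_i$; the $2n$ coefficient vectors of $X$ form a real basis of $\C^n$; and the leading coefficients of $U_1,\dots,U_4$ form a real basis of $\C^2$. Conversely, any $M$ with the last three properties determines $(A,B)$ continuously through the first one. We are therefore free to perturb $M$.

For $L=[L_x,L_u]\in\C^{2\times(n+2)}$, let $\Phi(L)\in\cR_{2n}$ be the determinant of the real $4\times4$ matrix $LM$, divided by the leading coefficient of the real determinant of $U$. The coefficient of $z^{2n}$ in $\Phi(L)$ is $|\det L_u|^2$, and
\begin{equation}
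\Phi\bigl(L_u[-K,\ I]\bigr)=|\det L_u|^2\chi(z,K). \label{static}
\end{equation}

Perturb $M_1$ so that the $n_1$ coefficients of $X_1$ are independent over $\C$. Then so are the $n_1+1$ coefficients of $M_1$, and $LM_1$ ranges over $\cP_{n_1}^2$. Let $u_*$ be the leading coefficient of $U_1$. Since $n_1<n$, there is an $L^0$ of rank two with $L^0M_1=0$ and $\ker L^0_u=\C u_*$. Let $\Pi$ be the range of $L^0_u$, which is a real plane.

As the other columns vary, $Z=L^0[M_2,M_3,M_4]$ ranges over all real $4\times3$ matrices with column degrees at most $n_2,n_3,n_4$ whose coefficients of these degrees lie in $\Pi$. The maximal minors of $Z$ thus belong to $\cR_\delta$, where $\delta=2n-n_1-1$. For generic $Z$ they have no common zero, including $\infty$. Indeed, this condition is Zariski open. If $e_1,\dots,e_4$ is a real basis with $e_1,e_2\in\Pi$, it holds for
\[
Z=[z^{n_2}e_1+e_2,\ \ z^{n_3}e_2+e_3,\ \ z^{n_4-1}e_3+e_4],
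\]
which has the minors $1$ and $z^\delta$ in this basis. Perturb $M_2,M_3,M_4$ so that the condition holds.

The three top coefficients of $Z$ are dependent. Unimodular column operations therefore lower the degree bound of one column by one and leave the other two columns unchanged. The new bounds $n_2',n_3',n_4'$ sum to $\delta$, so the new matrix is a minimal polynomial basis \cite{kailath}. The modified column $Z_*$ has degree at most $n_1$. Its leading coefficient is not in $\Pi$, since the other two leading coefficients span $\Pi$.

Now $\Phi(L^0)=0$, and the derivative $\Lambda$ of $\Phi$ at $L^0$ is a nonzero multiple of $L\mapsto\det[LM_1,\ Z]$. On the real space $\cP_{n_1}^2$, which has dimension $4(n_1+1)$, the map $v\mapsto\det[v,\ Z]$ has a kernel of dimension
\[
\sum_{i=2}^4(n_1+1-n_i')=3(n_1+1)-\delta,
\]
by minimality of the basis and $n_i'\leq n_1+1$. Its rank is thus $n_1+1+\delta=2n$, and the image of $\Lambda$ is $\cR_{2n-1}$.

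Choose $L^1$ with $L^1M_1=z^{n_1-\deg Z_*}Z_*$. Then $L^1\in\ker\Lambda$ and $L^1_uu_*\notin\Pi$. Hence $\det(L^0_u+\epsilon L^1_u)$ has a simple zero at $\epsilon=0$, and the coefficient of $z^{2n}$ in $\Phi_2(\theta L^1)$ is a positive multiple of $\theta^2$. By Lemma \ref{lm3}, every real monic polynomial of degree $2n$ is a value $\Phi(L)$. For such $L$ we have $|\det L_u|=1$, and (\ref{static}) completes the proof.
\end{proof}

\subsection{Normal Realization of the Optimal Regulator}

For a stabilizable discrete-time system, $J$ is minimized by a stabilizing full state feedback $u=\{K_1^*,K_2^*\}x$. The minimal value is $\re(x^{\rH}(0)\{P_1,P_2\}x(0))$, where $\{P_1,P_2\}$ is the positive definite solution to the bimatrix Riccati equation \cite{zhou1,zhou3}.

\begin{theorem}\label{th5}
Consider the discrete-time system (\ref{sys}) with $y=x$, and assume that
\begin{equation}
\rank W(\lambda)=n+m,\qquad\forall\lambda\neq0. \label{full}
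\end{equation}
Then for every bimatrix $\{K_1,K_2\}$ there are a normal controller and an integer $k_0$ such that, for all $x(0)$ and $w(0)$,
\[
u(k)=\{K_1,K_2\}x(k),\qquad\forall k\geq k_0.
\]
If $\{K_1,K_2\}$ is stabilizing, so is this controller. Condition (\ref{full}) holds for almost every system with $n>m$.
\end{theorem}

\begin{proof}
Let $\vartheta=[x^{\rT},-u^{\rT}]^{\rT}$, and let $z$ denote the forward shift. Every trajectory of the plant satisfies $W(z)\vartheta+EW^{\#}(z)\vartheta^{\#}=0$. By (\ref{full}) and the Smith form, there is a polynomial matrix $Y$ with $YEW^{\#}=z^iI$ for some $i\geq0$. Hence $z^i\vartheta^{\#}=-YW\vartheta$. Fix an integer $D\geq1$ larger than the degree of $YW$. For all large $k$, the vector $\vartheta^{\#}(k-D)$ is then a fixed complex-linear function of finitely many of $\vartheta(k-1),\vartheta(k-2),\dots$. Here and below, ``large'' does not depend on the trajectory.

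Let $A,B,F$ be the real matrices of $\{A_1,A_2\}$, $\{B_1,B_2\}$, $\{K_1,K_2\}$, and let $\zeta$ be the unit delay. For large $k$, the error $e=u-Fx$ satisfies
\[
e=\Theta(\zeta)u-\zeta^DFA^Dx,\qquad\Theta(\zeta)=I-\sum_{l=1}^D\zeta^lFA^{l-1}B.
\]
Choose $s\in\R[\zeta]$ with $s(0)=1$ and $s^{2m}\equiv\det\Theta\pmod{\zeta^D}$. Over the local ring $\R[\zeta]/(\zeta^D)$ the matrix $s\Theta^{-1}$ has determinant one, and so is a product of elementary transvections. Lifting the factors gives a real polynomial matrix $V(\zeta)$ with $\det V=1$ and $V\Theta\equiv sI\pmod{\zeta^D}$. Therefore
\[
V(\zeta)e=s(\zeta)u+\zeta^D\{V_1(\zeta),V_2(\zeta)\}\vartheta
\]
for some polynomial bimatrix $\{V_1,V_2\}$. All conjugates on the right are delayed by at least $D$ steps, so they can be eliminated by the first paragraph. We obtain complex matrices $\Gamma_1,\dots,\Gamma_r$ such that, along every trajectory of the plant and for large $k$,
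\[
(V(\zeta)e)(k)=u(k)-\sum_{l=1}^r\Gamma_l\vartheta(k-l).
\]

Apply the normal controller $u(k)=\sum_{l=1}^r\Gamma_l\vartheta(k-l)$, whose state stores the past values of $\vartheta$. Then $V(\zeta)e=0$ for large $k$. Since $V^{-1}$ is polynomial, $e(k)=0$ for large $k$. If $F$ is stabilizing, then $x$, $u$ and the stored values all tend to zero.

Finally, the $2n\times(n+m)$ matrices of deficient rank have complex codimension $n-m+1\geq2$ when $n>m$. Allowing one parameter $\lambda$ leaves an exceptional set of codimension at least one.
\end{proof}

For the optimal gain $\{K_1^*,K_2^*\}$, the cost incurred from step $k_0$ onward is thus exactly the optimal value $\re(x^{\rH}(k_0)\{P_1,P_2\}x(k_0))$. No optimality is claimed for the transient.

\subsection{An Illustrative Example}

Consider the controllable system
\[
x(k+1)=\alpha x(k)+u^{\#}(k),\qquad y=x.
\]
We have $\chi(z,K)=(z-\alpha)(z-\alpha^{\#})-|K|^2$, so there is no fixed mode and $N=2$. A definite point exists only when $\alpha$ is real. It is then $\lambda=\alpha$, with $\sigma(\alpha)=-1$. Hence for $\alpha=2$ no normal controller of any order is stabilizing.

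For $\alpha=2+\jj$ no static normal feedback is stabilizing, since $\cA_K$ has trace $4$. The same holds for all nearby systems, because $|\chi(0,K)|<1$ bounds $K$ uniformly and the trace then stays near $4$. Thus Theorem \ref{th4} does not extend to $n=m=1$. By Theorem \ref{th1}, however, a first-order normal controller assigns any real monic quartic. For instance,
\[
(z^2-4z+5)(z^2+4z+20)-(3z-10)^2=z^4,
\]
so the controller
\[
u(k)=-(2+4\jj)u(k-1)+3x(k)-10x(k-1)
\]
is deadbeat. With $x(0)=1$ and zero past values, the state sequence is
\[
1,\quad 5+\jj,\quad 8+16\jj,\quad -60-20\jj,\quad 0,\quad 0,\ \dots
\]

\section{Conclusion}

This paper has studied the control of complex-valued linear systems without conjugation. A stabilizing normal controller was shown to exist exactly when the fixed modes are stable and a sign condition holds on the real axis. Order $2n-1$ always suffices, and in discrete time it is sometimes necessary. When the transfer function has a nonzero conjugate part, the assignable characteristic polynomials were described, up to a boundary, for all orders from $2n-1$ on. For generic systems, static normal state feedback assigns all eigenvalues if $m\geq2$, and a dynamic one reproduces the discrete-time optimal regulator after a finite transient if $n>m$. The smallest quadratic cost attainable by normal controllers, and a test for static normal stabilizability of an individual system, have not been determined here.

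\end{document}
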